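\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\J}{\mathcal J}
\newcommand{\Lc}{\mathcal L}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\Un}{\mathsf U}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\IP}{\mathrm{IP}}
\renewcommand{\Pr}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\title{The Price of Jointly Uniform Encoder Outputs in Distributed Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A randomized encoder can compress one memoryless source into a nearly uniform message at no extra cost. This work asks whether two separate encoders can do the same jointly, and gives three negative answers.
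First, for strictly positive source pmfs, we find the rate-distortion region when the messages are jointly near-uniform in variational distance and one source is recovered with vanishing block error. For a doubly symmetric binary source, the other encoder becomes useless.
Second, when uniformity is measured by a normalized R\'enyi divergence of any fixed order above one, privately randomized encoders can attain a vanishing symbol error rate if and only if the source pmf factors on its support. G\'acs-K\"orner common information is neither necessary nor sufficient.
Third, in variational distance, and for a class of sources that includes every dependent strictly positive one, deterministic near-uniform codes with vanishing symbol error rate would give Arthur-Merlin communication protocols of sublinear cost for inner product. Under the unproved hypothesis that this cost is linear, the question left open by Vellambi, Kliewer and Bloch therefore has a negative answer, and their result for sources with a common part, whose proof has a gap, is false.
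\end{abstract}

\section{Introduction}
Multi-user channel codes are usually analyzed for independent, uniformly distributed messages. A separation-based design can invoke such an analysis directly if its source encoders produce messages that are close to this ideal. It is therefore natural to ask whether a distributed source code can always be made to have jointly uniform outputs without losing rate or fidelity.

In normalized relative entropy, uniformity is automatic at the optimal rate~\cite{Han}. In variational distance, it is incompatible with deterministic lossless coding~\cite{Hayashi}, but a short seed shared with the decoder restores it~\cite{Chou}. A deterministic lossless Slepian-Wolf message cannot be nearly uniform and independent of the side information when the conditional varentropy is positive~\cite{WMU}. Vellambi, Kliewer and Bloch~\cite{VKB} turned to per-symbol distortion, which lets a code sacrifice a small fraction of the symbols. They showed that near-uniformity is then free in the Wyner-Ziv problem. For two encoders, they stated that it is free inside the rate region whenever the sources have non-trivial G\'acs-K\"orner common information, and they left the remaining case open.

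The proof of the two-encoder statement has a gap, which we locate in Section~\ref{sec-tv}. Our results point to an obstruction unrelated to common information: the part of the log-likelihood of the sources that neither encoder can compute alone. We prove the following.

\noindent$\bullet$ \underline{\textit{One Lossless Source:}} Let the source pmf be strictly positive and the encoders privately randomized. If $Y^n$ must be recovered with vanishing block error, near-uniformity in variational distance forces $R_y\ge H(Y)$, and it restricts the description of $X$ to auxiliaries that are independent of $Y$. These conditions give the exact region (Theorem~\ref{thm-BY}).

\noindent$\bullet$ \underline{\textit{Two Lossy Sources, R\'enyi Divergence:}} For every finite source and every order above one, we find the least equivocation that privately randomized encoders must leave when the normalized divergence vanishes. It is zero exactly when the pmf factors on its support. For all other sources there is a distortion floor at all rates, and a seed shared by the encoders cannot remove it without a rate loss (Theorem~\ref{thm-renyi}). A floor also holds when the variational distance decays at a given exponential rate (Corollary~\ref{cor-exp}). At infinite order, and without a shared seed, the best total distortion of a doubly symmetric binary or Gaussian pair is within a factor of two or three, respectively, of that obtained by switching one encoder off (Theorem~\ref{thm-floor}).

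\noindent$\bullet$ \underline{\textit{Two Lossy Sources, Variational Distance:}} This is the setting of~\cite{VKB}. Suppose that some $2\times2$ submatrix of the source pmf is positive and nonsingular. We turn any near-uniform code with small distortion into an Arthur-Merlin communication protocol for inner product (Theorem~\ref{thm-AM}). If that function has linear Arthur-Merlin complexity, deterministic codes have a distortion floor at all rates, with or without common information (Corollary~\ref{cor-AM}).

The last floor is conditional, and we do not prove it otherwise. We know of no sublinear protocol for inner product on $k$ bits. The best lower bound we know of is the recent $\Omega(\sqrt k)$ bound of Kominers and Thaler, reported in~\cite[Sec.~1.1]{Wunderlich}. All our other results are unconditional.

The achievability proofs use the likelihood encoder~\cite{SCP} and random binning. Auxiliaries that are independent of a correlated variable are familiar from perfect privacy~\cite{CMM}. R\'enyi criteria for hashing were studied in~\cite{HT}, and cross-entropies optimized over couplings appear in~\cite{YT}. The protocol adapts the set lower bound of Goldwasser and Sipser~\cite{GS} and the random self-reduction of inner product, as used in~\cite{AW}. A related passage from conditional disclosure of secrets to Arthur-Merlin protocols appears in~\cite{AV}.

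Section~\ref{sec-not} fixes notation and Section~\ref{sec-def} states the problems. Section~\ref{sec-main} contains the theorems and their proofs, and Section~\ref{sec-req} collects the lemmas that they use.

\section{Notation}\label{sec-not}
Logarithms are natural, and $h$ is the binary entropy function. The source is i.i.d.\ with pmf $P=P_{XY}$, and $P^n$ is its $n$-fold product. Alphabets are finite, except in Theorem~\ref{thm-floor}(b) and Lemmas~\ref{lem-tilt} and~\ref{lem-resample}. The marginals of $P$ are positive, and $\mu$ is its smallest nonzero value. Hamming distance is $d_H$, and $y_{\setminus i}$ is $y^n$ without its $i$th symbol. For pmfs $p$ and $q$, $D(p\|q)$ is the relative entropy, and
\begin{align}
\V(p,q)\triangleq\sum|p-q|,\qquad
D_\alpha(p\|q)\triangleq\frac{\log\sum p^\alpha q^{1-\alpha}}{\alpha-1},\qquad
D_\infty(p\|q)\triangleq\log\max\frac pq .
\end{align}
Throughout, $\alpha\in(1,\infty]$, and a term divided by $\alpha-1$ is omitted when $\alpha=\infty$. A \emph{coupling} is a law $Q$ on $\X\times\Y$ with marginals $P_X$ and $P_Y$.

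\section{Problem Definition}\label{sec-def}
\begin{definition}\label{def-code}
A code of length $n$ has finite message sets $\J$ and $\Lc$, encoders that produce $J\in\J$ from $X^n$ and $L\in\Lc$ from $Y^n$, and a decoder that maps $(J,L)$ to $(\hat X^n,\hat Y^n)$. Its rates are $R_x=\frac1n\log|\J|$ and $R_y=\frac1n\log|\Lc|$. The code is \emph{privately randomized} if the encoders are kernels $f(j|x^n)$ and $g(l|y^n)$ applied independently. It has a \emph{shared seed} if $J=f(X^n,S)$ and $L=g(Y^n,S)$, where $S$ is a finite random variable of any size, independent of the sources and not given to the decoder.
\end{definition}

Deterministic codes, the model of~\cite{VKB}, belong to both classes. Let $P_{JL}$ be the pmf of the messages and $\Un$ the uniform pmf on $\J\times\Lc$. Define the symbol error rate, the equivocation and the message randomness by
\begin{align}
\Delta\triangleq\frac1n\sum_{i=1}^n\Pr[(\hat X_i,\hat Y_i)\ne(X_i,Y_i)],\quad
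\Xi\triangleq\frac{H(X^n,Y^n|J,L)}n,\quad
\Lambda\triangleq\frac{H(J,L|X^n,Y^n)}n .
\end{align}
Fano's inequality and the chain rule give
\begin{align}
\Xi\le h(\Delta)+\Delta\log(|\X||\Y|),\qquad
H(X,Y)+\Lambda-\Xi=\tfrac1nH(J,L)\le R_x+R_y. \label{eq-basic}
\end{align}

\begin{definition}\label{def-BY}
Let $d$ be a bounded distortion measure for $X$. A triple $(R_1,R_2,\Delta_x)$ is \emph{near-uniformly achievable with $Y$ lossless} if, for every $\ve>0$, some privately randomized code has $R_x\le R_1+\ve$, $R_y\le R_2+\ve$, and
\begin{align}
\V(P_{JL},\Un)\le\ve,\qquad \Pr[\hat Y^n\ne Y^n]\le\ve,\qquad \frac1n\sum_{i=1}^n\E\,d(X_i,\hat X_i)\le\Delta_x+\ve.
\end{align}
\end{definition}

\begin{definition}
The source \emph{factors} if there are functions $a$ and $b$ with $P(x,y)=a(x)b(y)$ whenever $P(x,y)>0$. It has a \emph{skew square} if there are $x_0,x_1,y_0,y_1$ such that all four values $P(x_s,y_t)$ are positive and
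\begin{align}
\theta\triangleq\log\frac{P(x_0,y_0)P(x_1,y_1)}{P(x_0,y_1)P(x_1,y_0)}\ne0. \label{eq-theta}
\end{align}
\end{definition}

A source with a skew square does not factor. Every dependent, strictly positive source has a skew square, and it keeps one if an independent bit is given to both encoders. On the other hand, a source in which $Y$ is $X$ passed through an erasure channel factors, although it has no G\'acs-K\"orner common information.

\begin{definition}[see, e.g., \cite{GPW}]
Let $\IP_k(u,v)=\langle u,v\rangle\bmod2$ for $u,v\in\{0,1\}^k$. A rectangle is a product set. The Arthur-Merlin complexity $\AM(\IP_k)$ is the least $m$ for which some random family of at most $2^m$ rectangles covers each $(u,v)$ with probability at least $2/3$ if $\IP_k(u,v)=1$, and at most $1/3$ otherwise.
\end{definition}

\section{Main Results}\label{sec-main}
\subsection{Near-uniform Coding with One Lossless Source}
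Without the uniformity constraint, Definition~\ref{def-BY} is the problem solved by Berger and Yeung~\cite{BY}.

\begin{theorem}\label{thm-BY}
Let $P$ be strictly positive. Then $(R_1,R_2,\Delta_x)$ is near-uniformly achievable with $Y$ lossless if and only if $R_2\ge H(Y)$ and there are a function $\psi$ and a random variable $V$, with at most $|\X|+2$ values and $V-X-Y$ Markov, such that
\begin{align}
I(V;Y)=0,\qquad I(V;X)\le R_1,\qquad \E\,d(X,\psi(V,Y))\le\Delta_x .
\end{align}
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} Take codes as in Definition~\ref{def-BY} with $\ve\to0$. Every $o(1)$ below vanishes with $\ve$, uniformly in $n$ and in the position $i$. Put $t(j,y^n)=P_{J|Y^n}(j|y^n)/P_J(j)$ and $r=P_{JL}/(P_JP_L)$. Since $J$ and $L$ are independent given $Y^n$,
\begin{align}
P_{Y^n|JL}(y^n|j,l)\;r(j,l)=t(j,y^n)\,P_{Y^n|L}(y^n|l).
\end{align}
The mean of $P_{Y^n|JL}(Y^n|J,L)$ is the probability that two independent posterior samples agree, which is at least $1-2\ve$. So this factor tends to one in probability. By Lemma~\ref{lem-tv}, so does $r(J,L)$. Hence, for some $\delta=o(1)$, we have $|t(J,Y^n)P_{Y^n|L}(Y^n|L)-1|\le\delta$ with probability at least $1-\delta$.

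For each $y^n$, fix a possible value $l(y^n)$ of $L$ that minimizes the conditional probability that this inequality fails. Put $c(y^n)=1/P_{Y^n|L}(y^n|l(y^n))$. By the same conditional independence, the set
\begin{align}
\mathcal B\triangleq\{(j,y^n):|t(j,y^n)/c(y^n)-1|>\delta\}
\end{align}
has probability at most $\delta$.

Write $y^{i\to b}$ for $y^n$ with its $i$th symbol replaced by $b$. Because $P$ is positive, this replacement changes $P_{JY^n}(j,y^n)=\sum_{x^n}P^n(x^n,y^n)f(j|x^n)$ by a factor of at most $1/\mu$. Therefore
\begin{align}
\Pr[(J,Y^{i\to b})\in\mathcal B\text{ for some }b\in\Y]\le|\Y|^2\delta/\mu .
\end{align}
Let $V_i=(J,Y_{\setminus i})$. The posterior $P_{Y_i|V_i}(b)$ is proportional to $P_Y(b)\,t(J,Y^{i\to b})$. Outside the event above, it is thus within $O(\delta)$ of the pmf $q_i$ proportional to $P_Y(b)\,c(Y^{i\to b})$, which does not depend on $J$. So $\E\V(P_{Y_i|V_i},q_i)=o(1)$. Averaging over $J$ given $Y_{\setminus i}$ gives $\E\V(P_Y,q_i)=o(1)$ by convexity. The triangle inequality and the continuity of entropy now yield
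\begin{align}
I(V_i;Y_i)=o(1).
\end{align}

The chain $V_i-X_i-Y_i$ is Markov. Using Fano's inequality in the second line,
\begin{align}
nR_x&\ge I(X^n;J|Y^n)\ge\sum_iI(X_i;V_i|Y_i)=\sum_iI(X_i;V_i)-n\,o(1),\\
nR_y&\ge H(Y^n|J)-n\,o(1)\ge\sum_iH(Y_i|V_i)-n\,o(1)=n(H(Y)-o(1)).
\end{align}
Given $(J,Y^n)$, the message $L$ is independent of $X^n$. Hence the best estimate of $X_i$ from $(V_i,Y_i)$ is at least as good as $\hat X_i$. Let $V=(I,V_I)$, with $I$ a uniform position. The support lemma~\cite{CK} reduces $V$ to $|\X|+2$ values while preserving $P_X$, $H(X|V)$, $H(Y|V)$ and the least distortion. Compactness completes the converse.

\emph{Achievability.} Draw $\lceil e^{n(R_1+\ve/2)}\rceil$ codewords $v^n(j)$ i.i.d.\ from $P_V^n$. Consider the ideal system in which $J$ is uniform, $X^n$ is the output of $P_{X|V}$ on input $v^n(J)$, and $Y^n$ is the output of $P_{Y|X}$. Since $V$ is independent of $Y$, here $Y^n\sim P_Y^n$ is independent of $J$, for every codebook. By Lemma~\ref{lem-soft} and the law of large numbers, there are codebooks for which, as $n\to\infty$, the law of $X^n$ approaches $P_X^n$ and the estimates $\psi(v_i(J),Y_i)$ have distortion at most $\Delta_x+o(1)$. Use the ideal posterior of $J$ given $X^n$ as the encoder. The true and ideal laws of $(J,X^n,Y^n)$ then differ by $o(1)$.

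Apply the same construction to $Y^n$, with the identity channel and rate $H(Y)+\ve/2$. It gives a near-uniform $L$ that determines $Y^n$ with high probability. As $L$ is a randomized function of $Y^n$, the pair $(J,L)$ is jointly near-uniform.
\end{IEEEproof}

If $P_{Y|X}$ is injective on input pmfs, then $I(V;Y)=0$ forces $I(V;X)=0$. In particular, for a doubly symmetric binary source with crossover $p<1/2$, no rates give Hamming distortion below $p$, which is attained with the $X$-encoder silent.

\subsection{Distributed Lossy Coding under R\'enyi Divergence}
From now on both sources may be distorted. The relevant quantity is
\begin{align}
\Gamma_\alpha\triangleq\max_{Q}\Big\{\sum_{x,y}\big(Q(x,y)-P(x,y)\big)\log P(x,y)-\frac{D(Q\|P)}{\alpha-1}\Big\}, \label{eq-Gamma}
\end{align}
where $Q$ ranges over the couplings with $Q\ll P$. By Lemma~\ref{lem-Gamma}, $\Gamma_\alpha=0$ exactly when the source factors.

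\begin{theorem}\label{thm-renyi}
Let $\alpha\in(1,\infty]$.
\begin{itemize}
\item[(a)] Every privately randomized code satisfies, for every product pmf $\nu$ on $\J\times\Lc$,
\begin{align}
\Xi+\tfrac1nD_\alpha(P_{JL}\|\nu)\ge\Gamma_\alpha. \label{eq-private}
\end{align}
Every code with a shared seed satisfies
\begin{align}
R_x+R_y-H(X,Y)+2\,\Xi+\tfrac1nD_\alpha(P_{JL}\|\Un)\ge\Gamma_\alpha. \label{eq-shared}
\end{align}
\item[(b)] There are privately randomized codes with $D_\alpha(P_{JL}\|\Un)=o(n)$ and $\Xi\to\Gamma_\alpha$.
\item[(c)] Privately randomized codes with $D_\alpha(P_{JL}\|\Un)=o(n)$ and $\Delta\to0$ exist if and only if the source factors. If it does, they exist at every rate pair of the Slepian-Wolf region, with vanishing block error.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Feed the encoders with $Q^n$ instead of $P^n$, where $Q$ attains \eqref{eq-Gamma}. Write $\E_Q$ for the resulting expectation, and put $G=\sum(Q-P)\log P$. Neither encoder sees any change in its own input law.

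For private randomization, $P_{JL}(j,l)\ge P^n(x^n,y^n)f(j|x^n)g(l|y^n)$ for all arguments. Moreover, $H(J|X^n)+H(L|Y^n)=n\Lambda$. So \eqref{eq-basic} gives
\begin{align}
\E_Q\log P_{JL}(J,L)\ge n\big(G-H(X,Y)-\Lambda\big)=n(G-\Xi)-H(J,L).
\end{align}
Since $\nu$ is a product, $-\E_Q\log\nu(J,L)=-\E\log\nu(J,L)\ge H(J,L)$. Adding the two bounds and applying Lemma~\ref{lem-tilt} proves \eqref{eq-private}.

With a shared seed, $P_{JL}(j,l)\ge P^n(x^n,y^n)P_{JL|X^nY^n}(j,l|x^n,y^n)$. Under $Q^n$, the entropy of $(J,L)$ given the sources is at most $H(J|X^n)+H(L|Y^n)\le2n\Lambda$. Hence
\begin{align}
\frac1n\E_Q\log\frac{P_{JL}}{\Un}\ge R_x+R_y+G-H(X,Y)-2\Lambda .
\end{align}
Bounding $\Lambda$ by \eqref{eq-basic} and applying Lemma~\ref{lem-tilt} proves \eqref{eq-shared}.

(b) Since $P(x,y)\le P_Y(y)$, we have $\Gamma_\alpha\le H(X|Y)$. Put $R=H(X|Y)-\Gamma_\alpha+n^{-1/4}$. Call a sequence typical if its type is within $n^{-1/3}$ of the corresponding marginal. Let $\Lc$ be the set of typical $y^n$, and assign each $x^n$ to one of $\lceil e^{nR}\rceil$ bins at random. On a typical input, the $X$-encoder sends its bin and the $Y$-encoder sends the input itself. On an atypical input, an encoder sends a uniformly random message.

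Fix a binning that satisfies Lemma~\ref{lem-bins} for the typical set of $X^n$ and for all conditional type classes given any $y^n$. Split $P_{JL}/\Un$ into contributions from disjoint events. Each event with an atypical input contributes at most $e^{o(n)}$ pointwise. Indeed, one message is then uniform, while a typical input produces any given value of the other message with probability at most $e^{o(n)}$ times the uniform one.

Let $r_Q$ be the contribution of the pairs of joint type $Q\ll P$, where $Q$ has typical marginals. Pointwise,
\begin{align}
r_Q&\le e^{n(R+H(Y)+\sum Q\log P)+o(n)}\max\big\{1,\,e^{n(H_Q(X|Y)-R)}\big\}\\
&\le e^{o(n)}\max\big\{e^{n(\sum(Q-P)\log P-\Gamma_\alpha)},\,1\big\}
\le\exp\Big(\frac{nD(Q\|P)}{\alpha-1}+o(n)\Big).
\end{align}
The last step is uniform in $Q$, by \eqref{eq-Gamma} and compactness. Also $\E_\Un r_Q\le e^{-nD(Q\|P)}$. Thus $\|r_Q\|_{L^\alpha(\Un)}\le e^{o(n)}$. There are polynomially many types, so Minkowski's inequality gives $D_\alpha(P_{JL}\|\Un)=o(n)$.

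It follows that $H(J,L)=n(H(X,Y)-\Gamma_\alpha)+o(n)$. The encoders randomize with vanishing probability, so $\Lambda\to0$. Now \eqref{eq-basic} gives $\Xi\to\Gamma_\alpha$.

(c) Necessity follows from \eqref{eq-basic}, \eqref{eq-private} and Lemma~\ref{lem-Gamma}. If the source factors, use the code of (b) with $\alpha=\infty$. Its binning rate is $H(X|Y)+n^{-1/4}$, so the usual Slepian-Wolf argument shows that most binnings also have vanishing block error. This gives one corner point. Symmetry, time-sharing and padding with private uniform bits give the rest of the region.
\end{IEEEproof}

The restriction $\alpha>1$ matters. At order one, \eqref{eq-basic} shows that every sequence of Slepian-Wolf codes with sum rate tending to $H(X,Y)$ has divergence $o(n)$.

\begin{corollary}\label{cor-exp}
Suppose that the source does not factor, and let $E>0$. Along any sequence of privately randomized codes with $n\to\infty$ and $\V(P_{JL},\Un)\le e^{-nE}$, the symbol error rate has a positive lower limit, bounded below in terms of $P$ and $E$ alone.
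\end{corollary}
\begin{IEEEproof}
Take $\nu=P_JP_L$. The ratio $P_{JL}/\nu$ is an average of values of $P^n/(P_X^nP_Y^n)$, so it is at most $\mu^{-n}$. With $\alpha=1+\min\{1,E/\log(1/\mu)\}$, Lemma~\ref{lem-tv} gives $D_\alpha(P_{JL}\|\nu)=O(1)$. Now apply \eqref{eq-private} and \eqref{eq-basic}.
\end{IEEEproof}

These floors vanish as the sources approach independence. The next theorem shows that the true floor need not, even for exactly uniform outputs.

\begin{theorem}\label{thm-floor}
Consider privately randomized codes of arbitrary rates, with per-symbol distortions $\Delta_x$ and $\Delta_y$. Let $\Delta^*$ be the infimum of $\liminf(\Delta_x+\Delta_y)$ over sequences of codes with $D_\infty(P_{JL}\|\Un)=o(n)$.
\begin{itemize}
\item[(a)] For the doubly symmetric binary source with crossover $p\in(0,1/2)$ and Hamming distortion, $p/2\le\Delta^*\le p$. More generally, with $\lambda=\log\frac{1-p}p$ and $h_\alpha$ the binary R\'enyi entropy, every such code satisfies
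\begin{align}
2\lambda(\Delta_x+\Delta_y)\ge h(p)-h_\alpha(p)-\tfrac1nD_\alpha(P_{JL}\|\Un). \label{eq-dsbs}
\end{align}
\item[(b)] For standard Gaussian sources with correlation $\rho\in(0,1)$ and squared error,
\begin{align}
\max\big\{1-\sqrt\rho,\ \tfrac23(1-\rho)\big\}\le\Delta^*\le1-\rho^2 .
\end{align}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For the upper bounds, silence the $X$-encoder, and send either $Y^n$ itself or a fine equiprobable quantization of it. For the lower bounds, we use Lemma~\ref{lem-resample} and its notation.

(a) Here $\log K$ is a constant minus $\lambda d_H$. Let $Q$ be doubly symmetric with crossover $q$. Given $W$, the sequence $\tilde X^n$ is an independent copy of $X^n$. The triangle inequality through the reconstruction therefore gives $\E d_H(\tilde X^n,X^n)\le2n\Delta_x$, and likewise for $\tilde Y^n$ and $Y'^n$. Thus $\E d_H(\tilde X^n,\tilde Y^n)\le n(q+2\Delta_x+2\Delta_y)$, and the lemma yields
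\begin{align}
\tfrac1nD_\alpha(P_{JL}\|\Un)+2\lambda(\Delta_x+\Delta_y)\ge\lambda(p-q)-\frac{D(Q\|P)}{\alpha-1}.
\end{align}
By the Gibbs variational principle, the maximum of the right side over $q$ is $h(p)-h_\alpha(p)$. For $\alpha=\infty$ this equals $\lambda p$.

(b) Here $\log K$ equals $\frac\rho{1-\rho^2}\langle x^n,y^n\rangle$ plus functions of $x^n$ alone and of $y^n$ alone. Let $Q$ be Gaussian with correlation $\tau\in(0,1]$. Put $A=\E[X^n|W]$ and $B=\E[Y'^n|W']$. Their per-symbol squared errors satisfy $a\le\Delta_x$ and $b\le\Delta_y$. The lemma gives
\begin{align}
\tfrac1n\E\langle A,B\rangle\le\rho+o(1). \label{eq-gauss}
\end{align}
For $\tau=1$ we have $X^n=Y'^n$, so $\E\|A-B\|^2\le2n(a+b)$. Since $\E\|A\|^2+\E\|B\|^2=n(2-a-b)$, we get $2-3(a+b)\le2\rho+o(1)$. This proves the second lower bound, which is the larger one when $\rho\ge1/4$.

For $\rho<1/4$, let $\Sigma=\E AA^{\mathsf T}$ and $\Sigma'=\E BB^{\mathsf T}$. Both lie between $0$ and $I$. The Hermite expansion of $\E[A|X^n]$ has no constant term, and its linear term is $\Sigma X^n$. The higher terms have total squared norm at most $\tr(\Sigma-\Sigma^2)\le n/4$. The same holds for $\E[B|Y'^n]$. Terms of degree $k$ correlate with factor $\tau^k$, and $\tr[(I-\Sigma)(I-\Sigma')]\ge0$. Hence
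\begin{align}
\E\langle A,B\rangle\ge\tau\tr(\Sigma\Sigma')-n\tau^2/4\ge n\tau(1-a-b)-n\tau^2/4 .
\end{align}
Taking $\tau=2\sqrt\rho$ in \eqref{eq-gauss} gives $1-a-b\le\sqrt\rho+o(1)$.
\end{IEEEproof}

In the Gaussian case, $\Delta^*\to1$ as $\rho\to0$, whereas $\Delta^*=0$ at $\rho=0$. An arbitrarily weak correlation thus costs about half of the total variance.

Part (a) fails with a shared seed. The encoders can replace each pair, with probability $q=\frac{1/2-p}{1-p}$, by a shared random pair of unequal bits. Their outputs are then exactly uniform, and $\Delta_x+\Delta_y=q$, which vanishes as $p\to1/2$.

\subsection{Distributed Lossy Coding under Variational Distance}\label{sec-tv}
We now return to the criterion of~\cite{VKB}, and first describe the gap in the proof of its Theorem~2, on which its Theorem~3 rests. With $U$ the common part of the sources, the decoder there searches $2^{nR_x'}$ codewords for one that is jointly typical with $Y^n$, where $R_x'=I(X;Y|U)+\ve/2$ in bits. Uniqueness is inferred from $R_x'<I(X;Y)$. However, the competing codewords are drawn conditionally on the same $U$-codeword as the true one. Each is therefore jointly typical with $Y^n$ with probability about $2^{-nI(X;Y|U)}$, and the expected number of false matches grows exponentially.

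The next theorem shows what any repair, or any positive answer to the open question, would imply.

\begin{theorem}\label{thm-AM}
Let the source have a skew square. There are positive constants $\ve_0,\kappa,C,n_0$, depending only on $P$, with the following property. If a code of length $n\ge n_0$, possibly with a shared seed, has $\V(P_{JL},\Un)\le\ve_0$ and $\Delta\le\ve_0$, then
\begin{align}
\AM(\IP_{\lfloor\kappa n\rfloor})\le C\big(nh(\Delta)+n\Lambda+\log n\big). \label{eq-AM}
\end{align}
\end{theorem}
\begin{IEEEproof}
Exchanging $y_0$ and $y_1$ if necessary, assume that $\theta>0$ in \eqref{eq-theta}. Fix $\eta\in(0,1)$ with $(1-\eta)^2\ge e^{-\theta/4}$ and $1+\eta\le e^{\theta/4}$, and put $\ve_0=\eta/400$. Write $Z=(X^n,Y^n)$, $W=(J,L)$ and $M=|\J||\Lc|$. We regard $Z$ as a string of $n$ pairs.

\emph{Step 1: The code encodes the probability of the source.} Let $t=\lfloor200n\Delta/\eta\rfloor\le n/2$. For $z$ in the support of $P^n$, define
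\begin{align}
F(z,w)\triangleq\sum_{z':\,d_H(z,z')\le t}\frac{P^n(z')}{P^n(z)}\,P_{W|Z}(w|z').
\end{align}
Let $Z'$ be a second sample from the posterior of $Z$ given $W$. Bayes' rule gives
\begin{align}
F(Z,W)=\frac{P_W(W)}{P^n(Z)}\;\Pr[d_H(Z,Z')\le t\mid Z,W].
\end{align}
Each of the following holds with probability at least $0.99$.
\begin{itemize}
\item The conditional probability above is at least $1-\eta$. This follows from $\E d_H(Z,Z')\le2n\Delta$ and two uses of Markov's inequality.
\item $|MP_W(W)-1|\le\eta$, by Lemma~\ref{lem-tv}.
\item $P_{W|Z}(W|Z)\ge e^{-100n\Lambda}$, by Markov's inequality for its negative logarithm.
\end{itemize}
When all three hold, we call $(Z,W)$ \emph{good}. Keeping only the term $z'=z$ for the second bound, a good pair satisfies
\begin{align}
e^{-\theta/4}\le MP^n(Z)F(Z,W)\le e^{\theta/4},\qquad F(Z,W)\ge e^{-100n\Lambda}. \label{eq-good}
\end{align}

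\emph{Step 2: $F$ is a sum of rectangles of small total weight.} Let $\omega=(T,\zeta,\zeta',s)$ consist of a set $T$ of at most $t$ positions, two strings $\zeta,\zeta'$ indexed by $T$, and a seed value $s$. The symbols of $\zeta$ and $\zeta'$ lie in the support of $P$, and $\zeta_i\ne\zeta_i'$ for all $i\in T$. Give $\omega$ the weight
\begin{align}
c_\omega=P_S(s)\prod_{i\in T}\frac{P(\zeta'_i)}{P(\zeta_i)} .
\end{align}
Let $\mathcal R_\omega$ be the set of $(z,w)$ such that $z$ equals $\zeta$ on $T$, and the string obtained by substituting $\zeta'$ there is encoded to $w$ under the seed $s$. Because the encoders act separately, $\mathcal R_\omega$ is a rectangle in the variables $(x^n,j)$ and $(y^n,l)$. We have $F=\sum_\omega c_\omega\mathbf 1_{\mathcal R_\omega}$. The total weight $c=\sum_\omega c_\omega$ satisfies
\begin{align}
\log c\le nh(t/n)+t\log\big(|\X|^2|\Y|^2/\mu\big)=O(nh(\Delta)).
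\end{align}

Apply Lemma~\ref{lem-poisson} with $\tau_0=e^{\theta+100n\Lambda}$. Given a claimed value $\xi$ for $P^n(Z)$, say that $\xi$ \emph{passes} if $(Z,W)$ is covered by the family $\mathcal F_\tau$ with $\tau=e^{\theta/2}M\xi$. Suppose that $(Z,W)$ is good. For $\xi=P^n(Z)$, \eqref{eq-good} gives $\tau F\ge e^{\theta/4}$ and $\tau\le\tau_0$. For $\xi=e^{-\theta}P^n(Z)$, it gives $\tau F\le e^{-\theta/4}$. The families increase with $\tau$, so over the choice of $(Z,W)$ and of the families,
\begin{align}
\Pr[P^n(Z)\text{ passes}]\ge0.95,\qquad
\Pr[\text{some }\xi\le e^{-\theta}P^n(Z)\text{ passes}]\le0.04. \label{eq-test}
\end{align}
Each family contains at most $\exp(O(nh(\Delta)+n\Lambda+1))$ rectangles.

\emph{Step 3: Embedding inner product.} Write $P$ as a mixture of the uniform pmf on $\{x_0,x_1\}\times\{y_0,y_1\}$, with weight $\beta\in(0,1)$, and of another pmf $P_0$. Put $\kappa=\beta/2$ and $k=\lfloor\kappa n\rfloor$. Let Alice hold $u\in\{0,1\}^k$ and Bob hold $v\in\{0,1\}^k$. They use public randomness to choose:
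\begin{itemize}
\item a set $I$ containing each position independently with probability $\beta$;
\item a pair from $P_0$, independently for each position outside $I$;
\item independent uniform masks $u',v'\in\{0,1\}^I$;
\item the seed $S$ and the families $\mathcal F_\tau$.
\end{itemize}
For large $n$, $\Pr[|I|<k]\le0.01$. In that event the players reject, and for the analysis we set $a=u'$ and $b=v'$. Otherwise they pad $u$ and $v$ with zeros and set $a=u\oplus u'$ and $b=v\oplus v'$.

Form two source strings. At each position $i\in I$, the string $Z_0$ holds $(x_{a_i},y_{b_i})$ and the string $Z_1$ holds $(x_{a_i},y_{1-b_i})$. Elsewhere both hold the public pairs. For every fixed $(u,v)$, each string has law exactly $P^n$. Alice knows the $x$-parts and Bob the $y$-parts, so each can run one encoder. Thus \eqref{eq-test} applies to both strings, and every rectangle of $\mathcal F_\tau$ pulls back to a rectangle in $(u,v)$.

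Let $|a|$ and $|b|$ be Hamming weights, and let $\langle a,b\rangle$ be the integer inner product. For publicly known numbers $\gamma_0,\gamma_1,\gamma_2$,
\begin{align}
\log P^n(Z_0)&=\gamma_0+\gamma_1|a|+\gamma_2|b|+\theta\langle a,b\rangle,\label{eq-Z0}\\
\log P^n(Z_1)&=\gamma_0+\gamma_1|a|+\gamma_2(|I|-|b|)+\theta\big(|a|-\langle a,b\rangle\big).\label{eq-Z1}
\end{align}
Furthermore,
\begin{align}
\langle a,b\rangle\equiv\langle u,v\rangle+\langle u,v'\rangle+\langle u',v\rangle+\langle u',v'\rangle\pmod2. \label{eq-parity}
\end{align}

\emph{Step 4: The protocol.} Merlin announces $|a|$, $|b|$ and the parities of $\langle u,v'\rangle$ and $\langle u',v\rangle$. One player can check each of these claims. He also announces a value $N\in\{0,\dots,n\}$ for $\langle a,b\rangle$, which must give $\IP_k(u,v)=1$ through \eqref{eq-parity}. Substituting $N$ in \eqref{eq-Z0} and \eqref{eq-Z1} gives claimed values for $P^n(Z_0)$ and $P^n(Z_1)$. For each, Merlin names a rectangle showing that it passes, and the players check membership.

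For fixed public randomness, each message of Merlin is accepted on a rectangle of inputs. There are at most $4(n+1)^3\exp(O(nh(\Delta)+n\Lambda+1))$ messages.

If $\IP_k(u,v)=1$, then \eqref{eq-test} shows that truthful claims are accepted with probability at least $0.89$. If $\IP_k(u,v)=0$, an accepted message must have $N\ne\langle a,b\rangle$. When $N$ is too small, the claim for $Z_0$ is at most $e^{-\theta}P^n(Z_0)$. When $N$ is too large, the claim for $Z_1$ is at most $e^{-\theta}P^n(Z_1)$. By \eqref{eq-test}, some message is then accepted with probability at most $0.08$. This proves \eqref{eq-AM}.
\end{IEEEproof}

\begin{corollary}\label{cor-AM}
Assume that $\AM(\IP_k)=\Omega(k)$, and let the source have a skew square. Then there is an $\ve>0$ such that no code of either of the following kinds, of any length, has both $\V(P_{JL},\Un)\le\ve$ and $\Delta\le\ve$:
\begin{itemize}
\item[(i)] deterministic codes, at any rates;
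\item[(ii)] codes with a shared seed and $R_x+R_y\le H(X,Y)+\ve$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In case (i), $\Lambda=0$. In case (ii), \eqref{eq-basic} shows that $\Lambda$ vanishes with $\ve$. So \eqref{eq-AM} contradicts the assumption for all small $\ve$ and all $n$ above some $n_1$.

For $n\le n_1$, take $\nu=P_JP_L$ in case (i) and $\nu=\Un$ in case (ii). The ratio $P_{JL}/\nu$ is bounded by $\mu^{-n_1}$ or by $e^{n_1(H(X,Y)+\ve)}$, respectively. By Lemma~\ref{lem-tv}, $D_2(P_{JL}\|\nu)$ vanishes with $\ve$. This contradicts Theorem~\ref{thm-renyi}(a), since $\Gamma_2>0$.
\end{IEEEproof}

Under this assumption, for all sufficiently small positive Hamming distortions, no point of the distributed lossy rate region of such a source is achievable with jointly near-uniform outputs in the sense of~\cite{VKB}. A doubly symmetric binary source then answers the open question there in the negative. The same source, with an independent bit given to both encoders, contradicts Theorems~2 and~3 of that paper.

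Without the assumption, the known bound $\AM(\IP_k)=\Omega(\sqrt k)$ gives only $h(\Delta)=\Omega(n^{-1/2})$ for deterministic near-uniform codes. An unconditional floor in variational distance remains open, as does the case of general sources without a skew square.

\section{Required Results}\label{sec-req}
\begin{lemma}\label{lem-tilt}
Let $\tilde P_{JL}$ be the law of the messages when the encoders are fed with $Q^n$, and suppose that $\tilde P_{JL}\ll P_{JL}$. For every pmf $\nu$,
\begin{align}
D_\alpha(P_{JL}\|\nu)+\frac{nD(Q\|P)}{\alpha-1}\ge\sum\tilde P_{JL}\log\frac{P_{JL}}\nu .
\end{align}
\end{lemma}
\begin{IEEEproof}
For $\alpha=\infty$ this is immediate. Otherwise, the Donsker-Varadhan inequality gives
\begin{align}
\log\sum P_{JL}\Big(\frac{P_{JL}}\nu\Big)^{\alpha-1}\ge(\alpha-1)\sum\tilde P_{JL}\log\frac{P_{JL}}\nu-D(\tilde P_{JL}\|P_{JL}),
\end{align}
and data processing bounds the last divergence by $nD(Q\|P)$.
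\end{IEEEproof}

\begin{lemma}\label{lem-Gamma}
We have $\Gamma_\alpha\ge0$, with equality if and only if the source factors.
\end{lemma}
\begin{IEEEproof}
The choice $Q=P$ gives zero. If the source factors, the sum in \eqref{eq-Gamma} vanishes for every coupling $Q\ll P$. Otherwise $\log P$, as a vector on the support, lies outside the space of functions $a(x)+b(y)$. So some array $e$ on the support has zero row and column sums and $\sum e\log P>0$. For $Q=P+se$ with small $s>0$, the sum is of order $s$, while $D(Q\|P)=O(s^2)$.
\end{IEEEproof}

\begin{lemma}\label{lem-resample}
Let $P$ be strictly positive or nondegenerate Gaussian, and let $K=dP^n/d(P_X^nP_Y^n)$. Fix a privately randomized code, and write $W=(J,L)$. For a coupling $Q$, draw
\begin{itemize}
\item $(X^n,Y'^n)\sim Q^n$;
\item then, independently, $W\sim P_{W|X^n}(\cdot|X^n)$ and $W'\sim P_{W|Y^n}(\cdot|Y'^n)$;
\item then, independently, $\tilde X^n\sim P_{X^n|W}(\cdot|W)$ and $\tilde Y^n\sim P_{Y^n|W}(\cdot|W')$.
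\end{itemize}
Then
\begin{align}
D_\alpha(P_{JL}\|\Un)+\frac{nD(Q\|P)}{\alpha-1}\ge\E\log K(\tilde X^n,\tilde Y^n)-\E_{P^n}\log K .
\end{align}
\end{lemma}
\begin{IEEEproof}
Write $W'=(J',L')$ and $r=P_{JL}/(P_JP_L)$. The pair $(J,L')$ has the law $\tilde P_{JL}$ of Lemma~\ref{lem-tilt}. The number $r(j,l)$ is the mean of $K$ under $P_{X^n|J=j}\times P_{Y^n|L=l}$, and in particular it is positive. Apply the Donsker-Varadhan inequality to $r(J,L')$, with the conditional law of $(\tilde X^n,\tilde Y^n)$ given $(W,W')$ as the trial law. Averaging gives
\begin{align}
\E\log r(J,L')\ge\E\log K(\tilde X^n,\tilde Y^n)-I(X^n;L|J)-I(Y^n;J|L),
\end{align}
where the informations refer to the original system. By the chain rule, their sum is at most
\begin{align}
I(X^n,J;Y^n,L)=I(X^n;Y^n)=\E_{P^n}\log K .
\end{align}
Finally, $\E\log(P_{JL}/\Un)(J,L')$ exceeds $\E\log r(J,L')$ by the divergences of $P_J$ and $P_L$ from uniform, which are nonnegative. Lemma~\ref{lem-tilt} completes the proof.
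\end{IEEEproof}

\begin{lemma}\label{lem-tv}
We have $\V(P_{JL},P_JP_L)\le3\V(P_{JL},\Un)$. For pmfs $p\ll\nu$ and $\eta>0$,
\begin{align}
p\big(\{|p/\nu-1|>\eta\}\big)\le(1+1/\eta)\,\V(p,\nu).
\end{align}
If moreover $p\le B\nu$ and $1<\alpha\le2$, then $e^{(\alpha-1)D_\alpha(p\|\nu)}\le1+B^{\alpha-1}\V(p,\nu)$.
\end{lemma}
\begin{IEEEproof}
The first claim is the triangle inequality. On the set in the second, $p\le(1+1/\eta)|p-\nu|$. For the third, average the inequality $r^\alpha\le r+B^{\alpha-1}|r-1|$, valid for $0\le r\le B$, under $\nu$ with $r=p/\nu$.
\end{IEEEproof}

\begin{lemma}\label{lem-bins}
Fix $e^{O(n)}$ subsets of $\X^n$, and assign the sequences independently and uniformly to $m=e^{O(n)}$ bins. With probability tending to one, each of these subsets $\mathcal S$ has at most $Cn\max\{1,|\mathcal S|/m\}$ elements in each bin, for a constant $C$.
\end{lemma}
\begin{IEEEproof}
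A binomial variable reaches a level $t$ that is at least six times its mean with probability at most $2^{-t}$. Take a union bound over the subsets and the bins.
\end{IEEEproof}

\begin{lemma}[Soft covering; see \cite{SCP}]\label{lem-soft}
Let $R>I(V;X)$, and draw $\lceil e^{nR}\rceil$ codewords i.i.d.\ from $P_V^n$. Send a uniformly chosen codeword through $P_{X|V}$. The variational distance between the output law and $P_X^n$, averaged over the codebook, tends to zero.
\end{lemma}

\begin{lemma}\label{lem-poisson}
For each $\theta>0$ there is an integer $m$ with the following property. Let $F=\sum_\omega c_\omega\mathbf 1_{\mathcal R_\omega}$ be a finite nonnegative combination of rectangles with total weight $c$, and let $\tau_0>0$. There are random families $\mathcal F_\tau$, $\tau>0$, increasing in $\tau$ and each consisting of at most $(100mc\tau_0)^m$ rectangles, such that at every point:
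\begin{itemize}
\item if $\tau\le\tau_0$ and $\tau F\ge e^{\theta/4}$, then $\mathcal F_\tau$ covers the point with probability at least $0.98$;
\item if $\tau F\le e^{-\theta/4}$, then it does so with probability at most $0.01$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For each $\omega$, run an independent Poisson process of rate $mc_\omega$ on $[0,\tau_0]$. If there are more than $100mc\tau_0$ arrivals in all, which has probability at most $0.01$, let every family be empty. Otherwise, let $\mathcal F_\tau$ consist of the intersections of the rectangles of any $m$ distinct arrivals up to time $\tau$.

The number of arrivals up to time $\tau$ whose rectangle contains a given point is Poisson with mean $m\min\{\tau,\tau_0\}F$. Unless the families were emptied, the point is covered exactly when this number is at least $m$. In either case of the lemma, Chebyshev's inequality bounds the probability of falling on the wrong side of $m$ by $O_\theta(1/m)$. This is at most $0.01$ for large $m$.
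\end{IEEEproof}

\end{document}
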